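\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\al{\alpha}
\def\eps{\epsilon}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\ord{{\cal O}}
\def\yt{{\tilde y}}
\def\Dt{{\tilde D}}

\begin{document}

\title{Phase Transitions in the Parallel Depth of Approximately Sampling Growing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The depth of approximately sampling a growing network is determined, up to constant factors, in two models of parallel computation. Each of $N$ nodes links to one earlier node, chosen with probability proportional to a power $\alpha$ of its degree. The sampler must get all but a sufficiently small fixed fraction of the links right on average. For Boolean circuits of bounded fan-in, the depth is $\Theta(\log N)$ for nonzero $\alpha\le 1$ and is bounded for all other $\alpha$. For a parallel random access machine with concurrent reads, exclusive writes and random words of logarithmic length, the time is $\Theta(\log\log N)$ for $\alpha<0$ and is bounded for $\alpha\ge0$. There is thus a discontinuous complexity transition at $\alpha=1$ in the first model and at $\alpha=0$ in the second. The lower bounds use no unproved hypothesis, allow unlimited hardware and also apply to exact samplers.
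\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is how much history is needed to make a network. In the model of Barab\'asi and Albert~\cite{BA}, as generalized by Krapivsky, Redner and Leyvraz~\cite{KRL}, nodes arrive one by one, and each links to an older node with probability proportional to a power $\al$ of that node's degree. The structure changes abruptly at $\al=1$. Above this value a single gel node collects almost all the links. Although the rule is sequential, a parallel computer may be able to produce the result in far fewer steps than there are nodes. The least number of steps, called the depth, has been proposed as a measure of the history that a system really contains~\cite{Ma06}.

Machta and Machta~\cite{MM} suggested that the structural transition is accompanied by a transition in depth. They gave an algorithm for $0<\al<1$ and argued, by a mean field calculation and by simulation, that it takes $\ord(\log N)$ rounds. They found $\ord(\log\log N)$ steps at $\al=1$, and a constant number of rounds for $\al>1$ if a small failure probability is allowed. They also noted two gaps. Their evidence consisted of upper bounds, so a better algorithm might erase the transition. And their method is inefficient for $\al<0$. Later work has produced scalable generators for linear~\cite{SS,ELMR} and nonlinear~\cite{AMPT} attachment, but we know of no proof that the depth has a transition.

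Here we prove that it does, by finding matching upper and lower bounds for every real $\al$. The accuracy we require is thermodynamic: the sampler may misplace a small fixed fraction of the links. For circuits of bounded fan-in the depth falls from $\Theta(\log N)$ to a constant as $\al$ passes one, which is the jump proposed in Ref.~\cite{MM}. A parallel random access machine (PRAM) with exclusive writes is stronger, because it can follow pointers. On this machine the transition at $\al=1$ is absent at the same accuracy, and two random words per node suffice for all $\al\geq0$. Instead there is a transition at $\al=0$, below which the time is $\Theta(\log\log N)$. The difficulty with negative exponents therefore belongs to the networks themselves.

Both lower bounds come from comparing the number of links that a node receives with a Poisson variable. A shallow circuit whose output has enough entropy is forced to obey a Poisson relation between the numbers of nodes with zero and one incoming links. A fast PRAM can escape this relation, but it cannot leave appreciably fewer nodes unchosen than the Poisson law predicts. Networks with $\al<0$ do leave fewer.

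The closest earlier lower bounds concern random permutations. Continuing a program begun by Viola~\cite{Vi}, Alekseev, G\"o\"os, Myasnikov, Riazanov and Sokolov~\cite{AGMRS} showed that sampling a permutation takes $N^{\Omega(1)}$ nonadaptive probes, or $(\log N)^{1/2-o(1)}$ adaptive probes, per output. They prove that a shallow sampler of high entropy produces two equal outputs. That conclusion does not suffice here, since a positive fraction of the nodes share a parent for every $\al$. We need the sharp constant in the fraction of values that are missed, and Theorem~\ref{thm:bins} supplies it.

Section~\ref{sec:model} defines the networks and collects the facts about them that we use. Section~\ref{sec:comp} describes the machines and states the main theorem. The algorithms are given in Sec.~\ref{sec:alg} and the lower bounds in Sec.~\ref{sec:low}. Section~\ref{sec:disc} discusses what remains open.

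\section{Growing Networks}
\label{sec:model}

The nodes are $0,1,\ldots,N$. Node $t\geq1$ chooses a parent $y_t<t$, taking node $n$ with probability
\begin{equation}
\pi_n(t)=\frac{F(k_n(t))}{Z(t)},\qquad Z(t)=\sum_{n<t}F(k_n(t)),\qquad F(k)=k^\al .
\end{equation}
The degree $k_n(t)$ is one plus the number of children that $n$ has before $t$ arrives. We use this convention for the root as well, so $\sum_{n<t}k_n(t)=2t-1$. The network is the array $y=(y_1,\ldots,y_N)$, and $D_n$ is the final number of children of $n$. Using $F\geq1$ when $\al\ge0$ and Jensen's inequality when $\al<0$, we have
\begin{equation}
\label{eq:Z}
Z(t)\geq ct,\qquad c=\min(1,2^\al).
\end{equation}
Shannon entropy is denoted by $H$, and $\log$ is to base two.

For $\al\le1$ we use the standard embedding in continuous time~\cite{RTV}. Let $\xi(s)$ be the birth process that starts at $0$ and jumps from $j$ to $j+1$ at rate $F(j+1)$. Its mean $M(s)$ is finite and continuous. Give the nodes independent copies $\xi_n$, so that node $n$ has $\xi_n(s)$ children at age $s$. Numbering the nodes in order of birth produces $y$. If $\tau_n$ is the birth time of $n$, then $D_n=\xi_n(\tau_N-\tau_n)$.

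The process $\xi$ is Poisson only for $\al=0$. Indeed,
\[
\P(\xi(s)=0)=e^{-s},\qquad \P(\xi(s)=1)=\int_0^s e^{-u-2^\al(s-u)}\,du,\qquad M(s)=\int_0^s\E F(1+\xi(u))\,du .
\]
For $s>0$ it follows that
\begin{equation}
\label{eq:nonpoisson}
\begin{aligned}
M(s)&>s\quad\text{and}\quad \P(\xi(s)=1)<se^{-s} &&\text{if } 0<\al\le1,\\
M(s)&<s\quad\text{and}\quad \P(\xi(s)=1)>se^{-s} &&\text{if } \al<0 .
\end{aligned}
\end{equation}

Define $\mu>0$ by $\rho(\mu)=1$, where
\[
\rho(\lambda)=\sum_{k\geq1}\prod_{i=1}^k\frac{F(i)}{\lambda+F(i)} .
\]
For $\al=1$ this gives $\mu=2$. For $\al<1$ the function $\rho$ is finite on $(0,\infty)$ and decreases from $\infty$ to $0$. In that case Theorem 2(a) of Rudas, T\'oth and Valk\'o~\cite{RTV} states that the fraction of nodes of degree $k$ converges almost surely to
\begin{equation}
\label{eq:RTV}
\frac{\mu}{F(k)}\prod_{i=1}^k\frac{F(i)}{\mu+F(i)} .
\end{equation}
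Put $\theta(x)=\mu^{-1}\ln(1/x)$ for $0<x\le1$, and $\theta(x)=0$ for $x>1$. Then $\theta(n/N)$ approximates the final age of node $n$. Define the independent variables
\[
D_n^*=\xi_n(\theta(n/N))\quad(n\geq1),\qquad D_0^*=0 .
\]

\begin{lemma}
\label{lem:facts}
For $\al\le1$ the following hold.
\begin{enumerate}
\item[(a)] $\int_0^1M(\theta(x))\,dx=1$.
\item[(b)] Almost surely $\tau_t-\tau_n-\theta(n/t)\to0$ as $n\to\infty$, uniformly over $n\le t\le Cn$, for every fixed $C$.
\item[(c)] $\sum_n\E|D_n-D_n^*|=o(N)$.
\item[(d)] $H(y)\geq(1-o(1))N\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $s_k$ is the time of the $k$th jump of $\xi$, the integral equals $\sum_k\E e^{-\mu s_k}=\rho(\mu)$.

(b) We first check that $Z(t)/t\to\mu$ almost surely. This is immediate for $\al=1$. For $\al<1$ it follows from Eq.~(\ref{eq:RTV}), because nodes of degree above $K$ contribute at most $2K^{\al-1}$ to $Z(t)/t$. Now $\tau_t-\tau_{t-1}=E_t/Z(t)$, where the $E_t$ are independent unit exponentials. The series $\sum_t(E_t-1)/t$ converges almost surely, and (b) follows.

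(c) We have $\sum_nD_n=N$. By (a) and the monotonicity of the integrand, $\sum_n\E D_n^*=N+o(N)$. It is therefore enough to show that $\sum_n\E(D_n^*-D_n)_+=o(N)$. Fix $x,h>0$. The nodes $n<xN$ contribute at most $N\int_0^xM(\theta(u))\,du$. For $n\geq xN$, write $s=\theta(n/N)$. Part (b) and the bound $D_n^*\le\xi_n(\theta(x))$ give, uniformly in $n$,
\[
\E(D_n^*-D_n)_+\le M(s)-M((s-h)_+)+o(1).
\]
Let $h\to0$ and then $x\to0$.

(d) By Eq.~(\ref{eq:Z}) and $F(k)\le k$, any particular array has probability at most $c^{-N}\prod_nD_n!/N!$. Let $W_t=\sum_{n<t}k_n(t)^2$. Given the past, the mean degree of the node chosen by $t$ is
\[
\frac{\sum_n k_n^{1+\al}}{\sum_n k_n^\al}\le\frac{\sum_n k_n^2}{\sum_n k_n}=\frac{W_t}{2t-1}.
\]
Hence $\E W_{t+1}\le\frac{2t+1}{2t-1}\E W_t+2$, which gives $\E W_{N+1}=\ord(N\log N)$. By Jensen's inequality,
\[
\E\sum_n\log D_n!\le\E\sum_nD_n\log D_n\le N\log(\E W_{N+1}/N)=\ord(N\log\log N).
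\]
Thus $H(y)\geq\log N!-\ord(N\log\log N)$.
\end{proof}

\section{Parallel Computation, Accuracy and Depth}
\label{sec:comp}

A {\em circuit} takes fair random bits as input. Its gates have at most two inputs and arbitrary fan-out, and it outputs the binary digits of an array $\yt=(\yt_1,\ldots,\yt_N)$. Its depth is the length of the longest path from an input to an output.

By a {\em PRAM} we mean the concurrent read, exclusive write machine. Synchronous processors share a memory. Any number of them may read a cell in one step, but only one may write to it. Initially, finitely many cells hold independent random words of $w=\Theta(\log N)$ bits. At the end, the $t$th output cell holds $\yt_t$.

Our lower bounds place no limit on the number of gates or processors, on the instruction set, or on precomputation. Our algorithms use circuits of polynomial size, or $N(\log N)^{\ord(1)}$ processors with unit cost arithmetic on words. The PRAM programs contain finite tables that depend on $\al$ and on the accuracy, but not on $N$.

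Call a sampler {\em $\eps$-accurate} if its output can be coupled to the true network so that
\begin{equation}
\E\,\#\{t:\yt_t\neq y_t\}\le\eps N .
\end{equation}
This condition fixes the degree distribution to within $\ord(\eps)$, though not finer features such as the largest degree. An exact sampler is $\eps$-accurate, and so is one with error at most $\eps$ in total variation. An output $\yt_t\geq t$ is always wrong, so we may replace it by $0$.

\begin{theorem}
\label{thm:main}
For every real $\al$ there is $\eps_0(\al)>0$ with the following property. For each fixed $0<\eps<\eps_0(\al)$, the least circuit depth and the least time on an exclusive write PRAM needed for $\eps$-accurate sampling behave as follows when $N\to\infty$.
\[
\begin{array}{l|cccc}
 &\al<0&\quad\al=0\quad&\quad0<\al\le1\quad&\al>1\\ \hline
\text{circuit depth}&\Theta(\log N)&\ord(1)&\Theta(\log N)&\ord(1)\\
\text{PRAM time}&\Theta(\log\log N)&\ord(1)&\ord(1)&\ord(1)
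\end{array}
\]
The implied constants may depend on $\al$ and $\eps$.
\end{theorem}

The PRAM lower bound extends to average running time, the measure used in Ref.~\cite{MM}. A machine with average time $T$ can be stopped after $T/\delta$ steps at a cost of $\delta$ in accuracy.

Let $\Dt_n=\#\{t:\yt_t=n\}$. For $\al\le1$, every $\eps$-accurate sampler can be coupled to the processes $\xi_n$ so that
\begin{align}
\sum_n\E|\Dt_n-D_n^*|&\le(2\eps+o(1))N, \label{eq:deg}\\
H(\yt)&\geq(1-\eps-o(1))N\log N. \label{eq:ent}
\end{align}
The first bound follows from Lemma~\ref{lem:facts}(c), since a wrong link affects two nodes. The second follows from Lemma~\ref{lem:facts}(d), since $y$ is determined by $\yt$, the set of wrong entries and their correct values. These two bounds are all that the lower bound proofs use about accuracy.

A {\em probe} is a reading of one random word, whose address may depend on the results of earlier probes. The following lemma reduces PRAM time to probes. It is Nisan's theorem~\cite{Ni}, and we repeat the argument because our inputs are words and not bits.

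\begin{lemma}
\label{lem:probe}
Each output of a PRAM that runs for $T\geq1$ steps can be determined with $2^{\ord(T)}$ probes.
\end{lemma}

\begin{proof}
Cook, Dwork and Reischuk~\cite{CDR} proved that if a Boolean function of $b$ bits has an input at which each single flip changes its value, then a PRAM needs at least $\log_5b$ steps to compute it.

Fix an output and an input $r$. Call a set of cells sensitive if some alteration of those cells changes the output. Given $b$ disjoint sensitive sets, a PRAM can read $b$ bits, make the alterations that they select, run the program and report whether the output changed. Therefore $b\le\beta=5^{T+\ord(1)}$. A minimal sensitive set has at most $\beta$ cells, since after the alteration each of its cells is sensitive by itself. The union of a maximal disjoint family of minimal sensitive sets thus has at most $\beta^2$ cells, and its contents force the output. Call it the certificate of $r$.

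While the output is undetermined, choose two inputs that agree with the probes so far and have different outputs, and probe both certificates. One of these inputs has a different output from the true input. Its certificate conflicts with the true certificate in some cell, which cannot have been probed before. Each round therefore reveals a new cell of the true certificate, and $2\beta^4$ probes suffice.
\end{proof}

\section{Parallel Algorithms}
\label{sec:alg}

This section proves the upper bounds in Theorem~\ref{thm:main}. They hold for every fixed $\eps>0$. In Secs.~\ref{sec:sub} and \ref{sec:neg} there are two integer parameters $J$ and $B$, with $J$ dividing $B$. Limits are taken in the order $N\to\infty$, $B\to\infty$, $J\to\infty$, so for a given $\eps$ both parameters are constants. We assume that $2JB$ divides $N$, since a bounded number of leftover nodes can be linked to the root. Put $N_j=jN/J$, and let {\em epoch} $j$ consist of the nodes $N_{j-1}<t\le N_j$.

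\subsection{Uniform and Superlinear Kernels}
\label{sec:super}

For $\al=0$ the $y_t$ are independent and uniform. A circuit of bounded depth chooses the leading $\ord(\log(1/\eps))$ digits of $\yt_t$ from a bounded number of random bits, and uses fresh random bits for the remaining digits.

For $\al>1$ we use a theorem of Oliveira and Spencer~\cite{OS}. Let $K$ be the least integer with $\al>1+1/K$. Almost surely, the infinite network consists of a finite tree together with infinitely many subtrees of at most $K$ nodes, all attached to one node $g$. Hence $k_g(t)\geq t/K-\ord(1)$, while all other degrees are bounded, and so $\pi_g(t)\to1$. The strong law for martingales, applied to each possible value of $g$, gives $D_g/N\to1$ almost surely.

The sampler draws $g$ from an approximation to its law that uses a bounded number of random bits, and links every later node to $g$. This takes bounded depth on either machine. When $\al>2$ we have $K=1$, so only finitely many nodes avoid $g$. Drawing a bounded initial segment of the network together with $g$ then gives error $\eps$ even in total variation.

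\subsection{Linear and Sublinear Kernels}
\label{sec:sub}

For $0\le\al\le1$ we replace the degree of a node by a hidden attractiveness that can be drawn in advance. For $\al=1$ this is the classical representation of the Yule process as a mixed Poisson process~\cite{Ke}, closely related to the P\'olya urn representation of the network~\cite{BBCS}. The version we need follows quickly from a theorem of Bertoin and Yor~\cite{BY}: if $\Phi$ is the Laplace exponent of a subordinator, there is a positive random variable whose $j$th moment is $\Phi(1)\cdots\Phi(j)$ for all $j$.

\begin{lemma}
\label{lem:cox}
For $0\le\al\le1$ there is a positive nondecreasing random function $X(s)$ such that a Poisson process with the random rate $X$ has the law of $\xi$.
\end{lemma}

\begin{proof}
For $\al=0$ take $X=1$. Otherwise let $\sigma$ be the subordinator with $\E e^{-k\sigma(s)}=e^{-sk^\al}$, and let $R>0$ be independent of it with $\E R^j=(j!)^\al$. On an interval $[0,L]$ put $X(s)=Re^{\sigma(s)-\sigma(L)}$, and reweight the law of $(R,\sigma)$ by the factor $\exp(\int_0^LX\,ds-\sigma(L))$. Under the reweighted measure, the density for the Poisson process to have exactly the points $s_1<\cdots<s_j$ is
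\[
\E\Big[e^{-\sigma(L)}\prod_{i=1}^jX(s_i)\Big]=(j!)^\al\prod_{i=0}^je^{-(i+1)^\al(s_{i+1}-s_i)},
\]
where $s_0=0$, $s_{j+1}=L$, and the expectation is under the original law. The equality holds because the increment of $\sigma$ over $(s_i,s_{i+1}]$ occurs $i+1$ times in the exponent. The right side is the corresponding density for $\xi$. Integrating and summing over $j$ shows that the reweighted measure has total mass one.

The law of a conditionally Poisson process determines the Laplace functional of its rate, and hence the law of that rate. The constructions for different $L$ are therefore consistent and define $X$ on $[0,\infty)$.
\end{proof}

Build the network from independent copies $X_n$. The total birth rate at time $\tau$ is $S(\tau)=\sum_{n:\tau_n<\tau}X_n(\tau-\tau_n)$, which does not involve the choice of parents. Given all the $X_n$ and all the birth times, the $y_t$ are therefore independent, and $y_t=n$ with probability $X_n(\tau_t-\tau_n)/S(\tau_t)$.

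Let $m(s)=\E X(s)$. This function is nondecreasing, and its integral is $M$. Lemma~\ref{lem:facts}(a) and an integration by parts give $\int_0^1m(\theta(x))\,dx=\mu$. For $1\le i\le j-2$ put
\[
s_{ij}=\theta\Big(\frac{i}{j-2}\Big),\qquad b_{ij}=\frac{m(s_{ij})}{\mu(j+1)} .
\]
Comparison with the integral shows that $\sum_ib_{ij}\le1$, and that this sum tends to $1$ as $j\to\infty$.

The algorithm cuts each epoch into blocks of $B$ nodes. A node $t$ in epoch $j$ selects epoch $i$ with probability $b_{ij}$, and links to the root with the remaining probability. Having selected $i$, it picks a uniformly random block of that epoch. It then links to a node $n$ of the block with probability proportional to $X_n(s_{ij})$.

To analyze the algorithm, use the same $X_n$ in the true network. By Lemma~\ref{lem:facts}(b), with probability tending to one, $\tau_t-\tau_n\geq s_{ij}$ for all $n$ in epoch $i$ and $t$ in epoch $j\geq i+2$. Moreover $S$ is nondecreasing, and its integrals between successive births are independent unit exponentials. Continuing the process for one extra epoch if necessary, we obtain
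\[
S(\tau_{N_j})\,(\tau_{N_{j+1}}-\tau_{N_j})\le(1+o(1))N/J
\]
in probability. The second factor on the left tends to $\mu^{-1}\ln(1+1/j)$, which exceeds $1/(\mu(j+1))$. With probability tending to one, the true conditional probability of $y_t=n$ is therefore at least
\[
\frac{X_n(s_{ij})}{\mu(j+1)N/J}.
\]
The algorithm's probability for the same link is this quantity multiplied by $m(s_{ij})/\bar X_{ij}$, where $\bar X_{ij}$ is the average of $X_{n'}(s_{ij})$ over the block containing $n$. Couple the two choices of each node maximally. The expected fraction of nodes on which they agree is at least
\[
\frac1J\sum_{j=3}^J\sum_{i=1}^{j-2}b_{ij}\,\E\min\Big(1,\frac{\bar X_{ij}}{m(s_{ij})}\Big)-o(1).
\]
As $B\to\infty$ each expectation tends to one by the law of large numbers. The whole expression then tends to one as $J\to\infty$.

A block needs only a list of at most $J$ probability vectors on $B$ points. The law of this list does not depend on $N$, so with arbitrarily small additional error it can be read from a fixed table using one random word. Node $t$ thus reads its own word and the word of one block. This takes constant time on a PRAM. A circuit makes the same selection with a multiplexer of depth $\ord(\log N)$.

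\subsection{Decreasing Kernels}
\label{sec:neg}

For $\al<0$ each node decides in advance how many children it will have in each epoch, and issues that many tickets bearing its name. The tickets are then shuffled and handed to the nodes of the epoch.

Divide the nodes $1,\ldots,N$ into teams of $B$ according to their residue modulo $N/B$. If $n$ is the $l$th member of its team, it issues a total of $\xi_n(\theta(lJ/(jB)))$ tickets for epochs $1$ through $j$, for each $j$. Every team then adjusts its number of tickets for each epoch to exactly $B/J$, by discarding tickets or adding tickets that name the root. The result for one team takes finitely many values, so it can be drawn from a fixed table with arbitrarily small error. The $N/J$ tickets of each epoch are written to preassigned cells and permuted uniformly at random. Node $t$ links to the node named on its ticket.

We first compare the tickets with the multiset $A_j$ of true parents of the nodes in epoch $j$. Since $lJ/(jB)\geq n/N_j$, the number of tickets issued by $n$ through epoch $j$ is at most $\xi_n(\theta(n/N_j))$. By Lemma~\ref{lem:facts}(a), its sum over a team has mean $jB/J+o(B)$. That sum has variance $\ord(B)$, because $\xi(s)$ is dominated by a Poisson variable of mean $s$. The rounding of $n/N$ and the adjustment therefore affect an expected fraction of tickets that vanishes as $B\to\infty$. Lemma~\ref{lem:facts}(c), applied with each $N_j$ in place of $N$, now shows that the tickets and the multisets $A_j$ differ in a vanishing fraction of their elements.

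It remains to show that the true network is close to a uniform arrangement of each $A_j$. Let $K_t=k_{y_t}(t)$ and $h(k)=1+F(k+1)-F(k)$. Then $0<h<1$ and $Z(t+1)-Z(t)=h(K_t)$. Summation by parts gives the joint density of $y$ and the birth times as
\begin{equation}
\label{eq:density}
\prod_{t=1}^NF(K_t)e^{-Z(t)(\tau_t-\tau_{t-1})}
=\Big[e^{-Z(N+1)\tau_N}\prod_n(D_n!)^\al\Big]\prod_{t=1}^Ne^{h(K_t)\tau_t}.
\end{equation}
Call an element of $A_j$ {\em simple} if it occurs only once in $A_j$ and is at most $N_{j-1}$. Condition on the birth times, on all the $A_j$, and on the positions of the elements that are not simple. The bracket in Eq.~(\ref{eq:density}) is then constant. Every arrangement of the simple elements within their epoch is allowed, and the value of $K_t$ carried by a simple element does not depend on its position.

In epoch $j$, an arrangement thus has weight proportional to the product of the factors $f_t=\exp[h(K_t)(\tau_t-\tau_{N_{j-1}})]\geq1$ over the simple elements. Mark each simple element independently with probability $1-1/f_t$. An unmarked element now contributes the weight $1$ wherever it is placed. Given the marked elements and their positions, the unmarked ones are therefore arranged uniformly. An arrangement that is uniform apart from $a$ elements in prescribed positions can be obtained from a fully uniform one by at most $a$ transpositions. So it suffices to count the elements that are marked or not simple.

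Let $j\geq2$. At any moment, at most $2N/J$ nodes have been born or chosen during epoch $j$. By Eq.~(\ref{eq:Z}), the next node chooses one of them with probability at most $2/(c(j-1))$. The number of elements that are not simple is at most twice the number of such choices. The probability of a mark is at most $\min(1,\tau_{N_j}-\tau_{N_{j-1}})$, whose mean is $\ord(1/j)+o(1)$ by Lemma~\ref{lem:facts}(b). Even if the whole first epoch is counted as wrong, the total expected fraction is $\ord(J^{-1}\log J)+o(1)$. The algorithm is therefore $\eps$-accurate for suitable $J$ and $B$.

Finally we must generate the permutations. A circuit ranks random keys of $3\lceil\log N\rceil$ bits, by comparing and counting, in depth $\ord(\log N)$. On the PRAM we use the Thorp shuffle, which cuts an even deck in half and interleaves the halves, ordering each pair of cards by a fair coin. Morris~\cite{Mo} proved that its mixing time is $\ord(\log^4n)$ for every even deck size $n$. Hence $\lceil\log^5N\rceil$ shuffles give a permutation within $o(1)$ of uniform in total variation. The tables of all the individual shuffles can be written in constant time. Composing them along a binary tree takes $\ord(\log\log N)$ steps, with each processor writing to its own cell.

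\section{Lower Bounds on Depth}
\label{sec:low}

\subsection{Circuit Depth when $\al\le1$ and $\al\neq0$}

In a circuit of depth $T$, each $\yt_t$ depends on at most $2^T\lceil\log N\rceil$ random bits. We suppose that each $\yt_t$ depends on at most $N^{1/8}$ bits, and derive a contradiction for small $\eps$ and large $N$. This proves that $T\geq(\frac18-o(1))\log N$.

As in Ref.~\cite{Vi}, we begin by conditioning on the bits that feed many outputs. Call a bit heavy if more than $N^{1/4}$ of the $\yt_t$ depend on it. There are at most $N^{7/8}$ heavy bits, and we denote their values by $G$. Let $\Gamma(t)$ consist of $t$ and its {\em neighbors}, the other nodes whose outputs share with $\yt_t$ a bit that is not heavy. Then $|\Gamma(t)|\le N^{3/8}$. Given $G$, the output $\yt_t$ is independent of the family of outputs outside $\Gamma(t)$. Write
\[
p_t(n)=\P(\yt_t=n\mid G),\qquad \lambda_n=\sum_tp_t(n),\qquad P_{n,j}=\P(\Dt_n=j\mid G).
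\]
We show that the Poisson relation $P_{n,1}=\lambda_nP_{n,0}$ nearly holds, by an argument in the manner of Chen and Stein~\cite{Ch}. Define
\[
U_n=\sum_t\P\big(\yt_t=n\text{ and }\yt_{t'}\neq n\text{ for all }t'\notin\Gamma(t)\mid G\big).
\]
If $\Gamma(t)$ were replaced by $\{t\}$, this sum would be $P_{n,1}$. Hence
\[
\sum_n\E|U_n-P_{n,1}|\le\E B_1,
\]
where $B_1$ is the number of nodes that have the same parent as one of their neighbors. On the other hand, each term of $U_n$ factors by independence, which gives
\[
0\le U_n-\lambda_nP_{n,0}\le\sum_tp_t(n)\min\Big(1,\sum_{t'\in\Gamma(t)}p_{t'}(n)\Big).
\]
Let $Q_t$ be the set of $n$ for which the inner sum exceeds $N^{-1/8}$. This set is determined by $G$ and has at most $N^{1/2}$ elements. If $B_2$ is the number of $t$ with $\yt_t\in Q_t$, then
\[
\sum_n\E|U_n-\lambda_nP_{n,0}|\le N^{7/8}+\E B_2 .
\]

Both error terms are controlled by entropy. Describe $\yt$ by giving $G$, the set of nodes counted by $B_2$, the position of $\yt_t$ in $Q_t$ for those nodes, and all other entries in full. This shows that
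\[
H(\yt)\le N\log N-\tfrac12\E B_2\log N+\ord(N),
\]
so Eq.~(\ref{eq:ent}) gives $\E B_2\le(2\eps+o(1))N$. For $B_1$, join neighbors that have the same parent, and choose a rooted spanning forest of the resulting graph. At least $B_1/2$ nodes are not roots. The entry of each such node can be described by naming a neighbor, at a cost of at most $\frac12\log N$ bits. The same argument gives $\E B_1\le(4\eps+o(1))N$. Altogether,
\begin{equation}
\label{eq:stein}
\sum_n\E|P_{n,1}-\lambda_nP_{n,0}|\le(6\eps+o(1))N .
\end{equation}

Next we remove the conditioning. In the coupling of Eq.~(\ref{eq:deg}) the $D_n^*$ are independent, so their mutual informations with $G$ satisfy
\[
\sum_nI(D_n^*;G)\le H(G)\le N^{7/8}.
\]
Let $V$ be the set of nodes with $N/4\le n\le N/2$. By Pinsker's inequality, the expected total variation distance between the law of $D_n^*$ and its law given $G$ tends to zero on average over $V$. The conditional means converge in the same sense, because these variables are all stochastically dominated by the integrable variable $\xi(\theta(1/4))$. Together with Eq.~(\ref{eq:deg}), this shows that each of the sums
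\[
\sum_{n\in V}\E|P_{n,0}-\P(D_n^*=0)|,\qquad
\sum_{n\in V}\E|P_{n,1}-\P(D_n^*=1)|,\qquad
\sum_{n\in V}\E|\lambda_n-\E D_n^*|
\]
is at most $(2\eps+o(1))N$. Insert these bounds in Eq.~(\ref{eq:stein}), using $P_{n,0}\le1$ and $\E D_n^*\le M(\theta(1/4))$, and let $N\to\infty$. The result is
\[
\int_{1/4}^{1/2}\Big|\P(\xi(\theta(x))=1)-M(\theta(x))e^{-\theta(x)}\Big|\,dx\le\big[10+2M(\theta(1/4))\big]\eps .
\]
By Eq.~(\ref{eq:nonpoisson}) the left side is a positive constant depending only on $\al$. This is a contradiction for small $\eps$.

\subsection{An Inequality for Balls in Bins}

The preceding argument fails on a PRAM, where an output that makes only two probes can depend on every random word. In fact Sec.~\ref{sec:sub} shows that its conclusion is false there. What survives is a one-sided inequality. It is not specific to networks, so we think of $t$ as a ball and of $\yt_t$ as its bin.

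\begin{theorem}
\label{thm:bins}
Let $r_1,r_2,\ldots$ be finitely many independent words, each taking at most $2^w$ values, where $w\geq1$. Suppose that each of $\yt_1,\ldots,\yt_N\in\{0,\ldots,N-1\}$ is determined by at most $q\geq1$ adaptive probes, and that $H(\yt)\geq(1-\gamma)N\log N$. Then for every $0<\delta<1$, with $d=\lceil q^2/\delta^2\rceil$,
\begin{equation}
\label{eq:bins}
\frac1N\sum_n\Big(e^{-\E\Dt_n}-\P(\Dt_n=0)\Big)_+\le\gamma+3\delta+\frac{1+d+q\log(1+dw)}{\log N}.
\end{equation}
\end{theorem}

For example, let $w=\ord(\log N)$, $q=o(\sqrt{\log N})$ and $\gamma=o(1)$. By Jensen's inequality, the expected fraction of empty bins is then at least $1/e-o(1)$. Independent uniform balls show that this constant is sharp.

\begin{proof}
We assign to each bin an inspector, who reads at most $d$ words. We show that the bin obeys the Poisson bound unless the inspector finds one of its balls. We then show that finding many balls is incompatible with high entropy.

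{\em The inspectors.} Fix a bin $n$, and put $\eta=\delta/q$. A {\em witness} is a ball $t$ together with a complete sequence of its probes and their results that leads to the output $n$. It is {\em present} if the words $r_i$ agree with those results. The number of present witnesses is $\Dt_n$.

The inspector of $n$ looks for an unread word whose probability of belonging to a present witness, conditional on what has been read so far, exceeds $\eta$. If there is one, the inspector reads the first such word and repeats, for at most $d$ readings. The inspection is {\em finished} if no such word remains. (A related adaptive conditioning, applied once to the whole sampler, is used in Ref.~\cite{AGMRS}.)

At most $q\Dt_n$ words belong to present witnesses, and each reading finds one of them with conditional probability greater than $\eta$. The expected number of readings is therefore at most $q\E\Dt_n/\eta$. By Markov's inequality,
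\begin{equation}
\label{eq:unfinished}
\P(\text{inspection of $n$ is unfinished})\le\frac{q\,\E\Dt_n}{\eta d}\le\delta\,\E\Dt_n .
\end{equation}
Call ball $t$ {\em exposed} if every word that it probes is read by the inspector of bin $\yt_t$.

{\em Bins with no exposed ball.} Condition on everything that the inspector of $n$ has read, and let $\lambda$ be the conditional mean of $\Dt_n$. This information determines whether the inspection is finished and whether bin $n$ contains an exposed ball. Suppose that it is finished and that there is no such ball. The unread words are still independent.

List the witnesses of positive conditional probability, and let these probabilities be $p_1,p_2,\ldots$, so that $\sum_jp_j=\lambda$. Each listed witness contains an unread word, so $p_j\le\eta$. Let $u_j$ be the conditional probability that none of the first $j$ witnesses is present.

Consider the event that none of the earlier witnesses avoiding the unread words of witness $j$ is present. This event is independent of the presence of witness $j$. Its probability is at most $u_{j-1}+q\eta$, because each of those at most $q$ unread words belongs to a present witness with probability at most $\eta$. Therefore
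\[
u_{j-1}-u_j\le p_j(u_{j-1}+q\eta).
\]
Iterating from $u_0=1$, we find that the bin is empty with conditional probability at least
\[
\prod_j(1-p_j)-q\eta\lambda\geq e^{-\lambda}-\sum_jp_j^2-q\eta\lambda\geq e^{-\lambda}-2\delta\lambda .
\]
In all other cases we use the trivial lower bound $e^{-\lambda}-1$. Average over the inspection, using Jensen's inequality and Eq.~(\ref{eq:unfinished}). This gives
\[
e^{-\E\Dt_n}-\P(\Dt_n=0)\le3\delta\,\E\Dt_n+\P(\text{bin $n$ contains an exposed ball}).
\]
If $Y$ is the total number of exposed balls, the left side of Eq.~(\ref{eq:bins}) is thus at most $3\delta+\E Y/N$.

{\em Exposed balls carry little entropy.} Let $z_t=\yt_t$ if ball $t$ is exposed, and $z_t=*$ otherwise. Then $H(\yt)\le H(z)+(N-\E Y)\log N$, so
\begin{equation}
\label{eq:Y}
\E Y\le\gamma N+H(z)/\log N .
\end{equation}
Write $r_{-i}$ for all the words except $r_i$. Since the words are independent, the chain rule gives the following standard inequality, which is also used in Ref.~\cite{AGMRS}:
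\begin{equation}
\label{eq:han}
H(z)=\sum_iI(z;r_i\mid r_1,\ldots,r_{i-1})\le\sum_iI(z;r_i\mid r_{-i})=\sum_iH(z\mid r_{-i}).
\end{equation}
Let $L_i$ be the set of balls that probe word $i$, and let $V_i$ be the set of bins whose inspectors read it. Whether a word is read does not depend on its own value, so both sets are determined by $r_{-i}$.

Fix $r_{-i}$ and let $r_i$ vary. If $t\in L_i$, then $z_t\in V_i\cup\{*\}$ by the definition of exposure. If $t\notin L_i$, then $\yt_t$ and the probes of $t$ are fixed. In that case $z_t$ is also fixed unless $\yt_t\in V_i$, when it has at most two possible values. The entropy of $z$ for this value of $r_{-i}$ is therefore at most
\begin{equation}
\label{eq:local}
\min\Big(w,\ |L_i|\log(1+|V_i|)+\#\{t\notin L_i:\yt_t\in V_i\}\Big).
\end{equation}
For every value of the words we have
\[
\sum_i|L_i|\le qN,\qquad\sum_i|V_i|\le dN,\qquad\sum_i\#\{t:\yt_t\in V_i\}\le dN .
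\]
There are at most $N/w$ words with $|V_i|>dw$. Use the first entry of Eq.~(\ref{eq:local}) for these words and the second entry for the rest. Equation~(\ref{eq:han}) then gives
\[
H(z)\le N\,[1+d+q\log(1+dw)].
\]
Substitution in Eq.~(\ref{eq:Y}) completes the proof.
\end{proof}

\subsection{PRAM Time when $\al<0$}

For $\al<0$ a node is less likely to be childless than a Poisson variable of the same mean is to vanish. More precisely, Eq.~(\ref{eq:nonpoisson}) gives
\[
\kappa=\int_0^1\Big(e^{-M(\theta(x))}-e^{-\theta(x)}\Big)\,dx>0 .
\]
Replacing $\Dt_n$ by $D_n^*$ changes each of $e^{-\E\Dt_n}$ and $\P(\Dt_n=0)$ by at most $\E|\Dt_n-D_n^*|$. By Eq.~(\ref{eq:deg}), the left side of Eq.~(\ref{eq:bins}) is therefore at least $\kappa-4\eps-o(1)$ for any $\eps$-accurate sampler. By Eq.~(\ref{eq:ent}) we may take $\gamma=\eps+o(1)$. For $\eps<\kappa/10$ and $\delta=\kappa/10$, Theorem~\ref{thm:bins} yields
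\[
1+d+q\log(1+dw)\geq(\kappa/5-o(1))\log N .
\]
Since $d=\ord(q^2)$ and $w=\ord(\log N)$, it follows that $q=\Omega(\sqrt{\log N})$. Lemma~\ref{lem:probe} then gives $T=\Omega(\log\log N)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:disc}

We have found the depth of sampling growing networks to a small fixed accuracy per link, for all $\al$, on bounded fan-in circuits and on the exclusive write PRAM. In each model there is a discontinuous transition that no future algorithm can remove.

The two transitions have different causes. For nonzero $\al\le1$, a positive fraction of the nodes must correlate their choices with other nodes whose identities are themselves random. A circuit with fixed wiring needs logarithmic depth to arrange this. For $\al>1$ the gel node reduces the correlation to a single shared number. A PRAM can produce the attraction between siblings cheaply, because nodes that consider the same parent can read the same word. Repulsion requires something more, and Theorem~\ref{thm:bins} shows that a few probes cannot supply it. The sublinear networks also give a natural distribution for which, at our accuracy, two adaptive probes do the work of polynomially many nonadaptive ones. An essentially optimal separation of this kind, in total variation, was obtained for a specially constructed distribution in Ref.~\cite{BKMO}.

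Two limitations should be kept in mind. First, our algorithms are approximate. The lower bounds hold for small total variation error as well, and Sec.~\ref{sec:super} gives bounded depth at that accuracy for $\al>2$. So under this stricter standard, too, the depth is unbounded for some exponents and bounded for others. We have not located the boundary in that case, and it need not be where Theorem~\ref{thm:main} places it. In particular, we do not know whether the $\ord(\log\log N)$ algorithm of Ref.~\cite{MM} is optimal for exact sampling at $\al=1$.

Second, our lower bounds do not apply to machines with concurrent writes. Such machines can generate random permutations in constant time~\cite{Ha}, so they are not subject to any bound on empty bins like Theorem~\ref{thm:bins}. For systems as shallow as these, a statement about a transition in depth has to name the machine, as the two rows of Theorem~\ref{thm:main} show.

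\end{document}
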